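# Blind in every direction: The sample complexity of multi-task sparse regression under worst-case noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The square-root LASSO recovers a sparse vector up to the size of an arbitrary perturbation without being told that size. With $q$ regression tasks, the noise has a different size in every linear combination of the tasks. We ask for one estimate of an $s$-row-sparse $p\times q$ coefficient matrix whose error in each combination is at most a constant times the noise in that combination, when the noise is arbitrary and unknown. For Gaussian designs we determine the number of samples needed, up to constant factors. If the bound is required on a subspace of codimension less than $k$, the answer is
$$\frac{sq}{k}\Big(1+\frac1k\log\frac{epk}{sq}\Big),$$
provided that $sq/k\le p$ and that $k$ is either $1$ or at most a small constant times $\min\{s,q\}$. The lower bound applies to all estimators and, for $k=1$, to all column-normalized designs. The upper bound is attained by an iteratively reweighted least squares (IRLS) algorithm that approaches the noise level at a global linear rate. Its only parameter is a sparsity budget.

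**Keywords:** Multi-task Regression, Square-root LASSO, Iteratively Reweighted Least Squares, Adversarial Noise, Joint Sparsity, Sample Complexity

## 1. Introduction

A sparse regression method is *noise-blind* if it needs no information about the perturbation in its data. For one response $y=X\beta_*+e$ with design $X\in\mathbb R^{n\times p}$, the standard example is the square-root LASSO of Belloni et al. (2011),
$$\min_{\beta\in\mathbb R^p}\ \|y-X\beta\|_2+\lambda\|\beta\|_1. \tag{1}$$
Under a null space property, its error is proportional to $\|e\|_2$ for every $e$, with one fixed $\lambda$ (Petersen and Jung, 2021). Mayrink Verdun et al. (2024) showed that IRLS reaches this accuracy at a global linear rate. For one task, blindness is therefore essentially free. Those authors name multi-task learning as a direction in which their findings should have consequences.

In the multi-task model we observe
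$$Y=XB_*+E\in\mathbb R^{n\times q}, \tag{2}$$
where $B_*\in\mathbb R^{p\times q}$ is *$s$-row-sparse*, meaning that it has at most $s$ nonzero rows. As in their work, the noise is arbitrary and may depend on $X$ and $B_*$. Each $u\in\mathbb R^q$ defines a single-task problem $Yu=XB_*u+Eu$. The noise level is thus the whole quadratic form $u\mapsto\|Eu\|_2^2$, and an estimate that adapts to it should satisfy
$$\|(\hat B-B_*)u\|_2\le C\|Eu\|_2\qquad\text{for all }u\in\mathbb R^q. \tag{3}$$
This requirement does not depend on how the tasks are scaled or mixed.

Inequality (3) is much stronger than a bound in terms of a norm of $E$. Suppose that two tasks share a disturbance, so that $Y=[X\beta+w,\ w]$. If $\|X^Tw\|_\infty<\lambda\|w\|_2$ and $w$ is scaled up enough, then (1) returns zero on both columns. Yet the difference of the columns is noiseless, and (3) demands that it be decoded exactly. In general the clean combinations are unknown, and they may occur at many different scales.

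If $E^TE$ is known, (3) is statistically easy. Any $s$-row-sparse $\hat B$ whose residual has Gram matrix at most $E^TE$ satisfies $\|X(\hat B-B_*)u\|_2\le2\|Eu\|_2$. Hence $O(s\log(ep/s))$ Gaussian samples suffice, for any $q$. We ask what it costs not to know $E^TE$.

**Our contribution:** We show that **under worst-case noise, blindness multiplies the effective sparsity by the number of tasks**, and that **this cost comes from few directions**. We determine the trade-off between the sample size and the number of directions given up, and we attain it with an IRLS algorithm. For an integer $1\le k\le\min\{s,q\}$, put
$$\bar s=\frac{sq}{k},\qquad n_*=\bar s\Big(1+\frac1k\log\frac{ep}{\bar s}\Big). \tag{4}$$
Our main results can be summarized as follows.

**Theorem 1** *Let $\bar s\le p$, and let $X$ have independent $N(0,1/(4n))$ entries.*

1. *Suppose that $n\ge C_0n_*$, where $C_0$ is an absolute constant. With probability at least $1-2e^{-n/256}$, the following holds for all $s$-row-sparse $B_*$, all $E$ and all $t\ge0$. After $O(\bar s(t+1))$ weight updates, Algorithm 1 with budget $m=\lceil2^{14}\bar s\rceil$ returns $B^t$ with*
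$$\|(B^t-B_*)u\|_2\le24\big(\|Eu\|_2+2^{-t}\|Yu\|_2\big)$$
*for all $u$ in a subspace of codimension less than $k$. For $k=1$ this is all of $\mathbb R^q$.*

2. *Suppose that $n<cn_*$, and that $k=1$ or $k\le c\min\{s,q\}$, where $c>0$ is an absolute constant. Then no estimator has this guarantee, whatever its running time. For $k=1$ this holds for every design with columns of norm at most one. In the other case it holds for the Gaussian design with probability at least $1-9e^{-n/2}$.*

At $k=1$ the sample complexity is of order $sq\log(ep/(sq))$. When $q\le s$ and $k$ is a small fixed fraction of $q$, it drops to order $s+(s/q)\log(ep/s)$. So with logarithmically many tasks, $O(s)$ samples suffice to decode most directions, uniformly over signals and noise.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $X_J$ consists of the columns $x_j$ with $j\in J$. In Sections 2, 4 and 5 we assume $\|x_j\|\le1$ for all $j$.

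## 2. Reducing a log-determinant objective with IRLS

For fixed weights, a least squares estimate is linear in the data. We therefore look for a single weight vector that works for every response in the range of $Y$.

For $\eta\in[0,\infty)^p$, let
$$K=I+X\operatorname{diag}(\eta)X^T,\qquad D_\eta=\operatorname{diag}(\eta)X^TK^{-1}.$$
Then
$$D_\eta y=\arg\min_\beta\ \|y-X\beta\|^2+\sum_j\beta_j^2/\eta_j,$$
with the convention that $\eta_j=0$ forces $\beta_j=0$. The residual is $K^{-1}y$, and the minimum value is $y^TK^{-1}y$.

Let $Q\in\mathbb R^{n\times q_0}$ be an orthonormal basis of the range of $Y$, so that $q_0\le q$. If $Y=0$, we return zero. For a smoothing parameter $\varepsilon>0$ and an integer budget $m\ge1$, define
$$\Sigma=Q^TK^{-1}Q+\varepsilon^2I,\qquad \Phi_\varepsilon(\eta)=\log\det\Sigma+\mu\sum_{j=1}^p\log(1+\eta_j),\qquad \mu=\frac{4q_0}{m}. \tag{5}$$
The determinant rewards a relative improvement equally in all directions, however small the residual in a direction already is. The penalty charges the same price for each doubling of $1+\eta_j$.

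The benefit of such a doubling is measured by the score
$$\pi_j=(1+\eta_j)\,g_j^T\Sigma^{-1}g_j,\qquad g_j=Q^TK^{-1}x_j. \tag{6}$$
The next lemma, proved in Appendix A, makes this precise.

**Lemma 2** *Doubling $1+\eta_j$ changes $\Phi_\varepsilon$ by at most $\mu\log2-\pi_j/2$. If $\eta_j\ge1$, halving $1+\eta_j$ changes $\Phi_\varepsilon$ by at most $\pi_j-\mu\log2$.*

This leads to the following method, whose weights always lie in $\{0,1,3,7,\dots\}$.

> **Algorithm 1** IRLS with one weight vector for all task combinations
>
> **Input:** $X$, $Y$, budget $m$. Set $\eta=0$.
>
> **For** $t=0,1,2,\dots$, set $\varepsilon=2^{-t}$ and repeat:
>
> 1. If some $j$ has $\eta_j>0$ and $\pi_j<\mu/2$, halve $1+\eta_j$ for one such $j$.
> 2. Otherwise, if some $j$ has $\pi_j>2\mu$, double $1+\eta_j$ for one such $j$.
> 3. Otherwise, output $B^t=D_\eta Y$ and go to the next $t$.

The objective (5) is not convex, and we do not claim to find its minimum. All our error bounds follow from the two score conditions that hold in step 3. Algorithm 1 defines a new estimator and is not a solver for (1).

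## 3. Related works

**Pivotal multi-task estimators.** Extensions of (1) include the group square-root LASSO (Bunea et al., 2014), calibrated multivariate regression (Liu et al., 2015) and the multivariate square-root LASSO (van de Geer and Stucky, 2016; Massias et al., 2020; Molstad, 2022). Molstad proves that the tuning of the last estimator does not depend on the noise covariance when the noise is left-spherical. His Gaussian error bounds, however, scale with the largest eigenvalue of that covariance. Chen and Banerjee (2017) exploit noise correlations by alternating estimation, for Gaussian noise and with a sample size that depends on its conditioning. We know of no earlier guarantee of the form (3) for arbitrary noise.

**Rank-aware recovery.** Davies and Eldar (2012) showed that the usual mixed-norm methods do not benefit from the rank of $B_*$ in the worst case. They proposed greedy rules based on the range of the residual, and the score (6) is a weighted form of that idea. Kim et al. (2012) and Lee et al. (2012) complete a partial support by a subspace test, which we use in Corollary 11. Blanchard and Davies (2012) proved that rank reduces the logarithmic factor in the sample size, for a fixed signal without noise. Our bounds hold for all signals and all noise matrices at once.

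**Reweighting and local search.** Decreasing the smoothing parameter is central to the IRLS analyses of Daubechies et al. (2010), Kümmerle et al. (2021) and Mayrink Verdun et al. (2024). Updating one variance parameter at a time by rank-one formulas goes back to Tipping and Faul (2003). For one task, forward selection gives supports that grow with $\log(1/\varepsilon)$ (Natarajan, 1995). Exchange steps or adaptive regularization remove this growth (Shalev-Shwartz et al., 2010; Axiotis and Sviridenko, 2020), and we claim no novelty for $q=1$.

**Geometric tools.** Using a log-determinant to control a linear functional on a whole subspace is the idea behind the equivalence theorem of Kiefer and Wolfowitz (1960). For $X=I$, Clarkson et al. (2019) find small sets that contain the heavy coordinates of every vector in a subspace. Our lower bound uses a volume comparison of the kind familiar from Foucart et al. (2010). Its additional ingredient is Lemma 12, which plays several explanations of the same data against one another.

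## 4. Global convergence for arbitrary designs

The cost of Algorithm 1 does not depend on the conditioning of the design, the signal or the noise. Both results in this section are proved in Appendix A.

**Theorem 3** *For every $Y$ and $t$, Algorithm 1 outputs $B^t$ after at most $(2t+1)m$ weight updates in total. The weight vector never has more than $m$ nonzero entries, so $B^t$ is $m$-row-sparse. If $n\le p$, computing $B^0,\dots,B^t$ takes $O(np(m+q)(t+1))$ arithmetic operations.*

The next result connects the output with the square-root LASSO. It compares one linear fit with a continuum of instances of (1).

**Theorem 4** *Let $\lambda=\sqrt{8q/m}$. For every $t$ and every $u\in\mathbb R^q$,*
$$\|(Y-XB^t)u\|\le\min_{\beta\in\mathbb R^p}\big\{\|Yu-X\beta\|+\lambda\|\beta\|_1\big\}+2^{-t}\|Yu\|.$$

## 5. Global convergence under a sparse singular value condition

To remove the term $\lambda\|\beta\|_1$ and control the coefficients, we need an assumption on the design. We allow each small submatrix to have a few bad directions.

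**Definition 5** *Let $0<\varphi\le1$ and $d\ge0$. The matrix $X$ satisfies $\mathrm{SV}(M,\varphi,d)$ if, for every $J\subset[p]$ with $|J|\le M$, the space of vectors supported on $J$ has a subspace of codimension at most $d$ on which $\|Xv\|\ge\varphi\|v\|$.*

For $d=0$ this is the usual lower sparse eigenvalue condition. It differs from the compatibility condition used by Mayrink Verdun et al. (2024), which is suited to $\ell_1$ errors. Theorem 10 shows that a condition of this kind is necessary for (3). No upper restricted eigenvalue is assumed.

The following theorem and its corollary are proved in Appendix B.

**Theorem 6** *Let $X$ satisfy $\mathrm{SV}(m+s,\varphi,d)$. For every $t$ and every decomposition $Y=XB_*+E$ with $s$-row-sparse $B_*$, there is a subspace $U\subset\mathbb R^q$ with*
$$\operatorname{codim}U\le d+\frac{128\,sq}{\varphi^2m}$$
*such that all $u\in U$ satisfy*
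$$\|(Y-XB^t)u\|\le2\big(\|Eu\|+2^{-t}\|Yu\|\big),\qquad \|(B^t-B_*)u\|\le\frac3\varphi\big(\|Eu\|+2^{-t}\|Yu\|\big).$$

The subspace $U$ depends on $B_*$ and is not computed by the algorithm. When the bound on its codimension is below one, $U=\mathbb R^q$ and
$$(B^t-B_*)^T(B^t-B_*)\preceq18\varphi^{-2}\big(E^TE+4^{-t}Y^TY\big).$$
In that regime the tasks need not even share a support. Write $\sigma_s(\beta)$ for the $\ell_1$ distance from $\beta$ to the set of $s$-sparse vectors.

**Corollary 7** *Let $X$ satisfy $\mathrm{SV}(m+2s,\varphi,0)$ with $m>256sq/\varphi^2$. Then, for all $u\ne0$ and all $\beta\in\mathbb R^p$,*
$$\|B^tu-\beta\|\le\frac3\varphi\Big(\|Yu-X\beta\|+\frac{2\sigma_s(\beta)}{\sqrt s}+2^{-t}\|Yu\|\Big).$$
*If $\beta$ is $s$-sparse, then also $\|(Y-XB^t)u\|\le2(\|Yu-X\beta\|+2^{-t}\|Yu\|)$.*

Thus, on any $q$-dimensional space of responses, one weighted least squares map has the stability and robustness usually obtained by running a nonlinear decoder on each response.

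The second inequality also finds clean combinations. Minimizing $\|(Y-XB^t)u\|$ subject to $\|Yu\|=1$ is an eigenvalue problem. Its solution has an $m$-sparse fit whose residual is at most $2^{1-t}$ plus twice the smallest $s$-sparse residual of any such combination.

## 6. The price of blindness

**Definition 8** *A matrix $\hat B$ is $(s,k,C,\varepsilon)$-accurate for $Y$ if, for every decomposition $Y=XB_*+E$ with $s$-row-sparse $B_*$, there is a subspace of codimension less than $k$ on which*
$$\|(\hat B-B_*)u\|\le C\big(\|Eu\|+\varepsilon\|Yu\|\big).$$
*The design $X$ is $(s,q,k,C)$-decodable if such a matrix exists for every $Y\in\mathbb R^{n\times q}$ and every $\varepsilon>0$.*

An estimator that sees only $X$ and $Y$ must answer all decompositions with the same matrix. So decodability says exactly that a blind estimator exists. Only $k\le\min\{s,q\}$ is of interest, because $\hat B=0$ is accurate for larger $k$.

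By a *Gaussian design* we mean one with independent $N(0,1/(4n))$ entries. Recall $\bar s$ and $n_*$ from (4).

**Theorem 9** *There is an absolute constant $C_0$ with the following property. Let $1\le k\le\min\{s,q\}$, $\bar s\le p$ and $n\ge C_0n_*$. With probability at least $1-2e^{-n/256}$ over a Gaussian design, the output $B^t$ of Algorithm 1 with $m=\lceil2^{14}\bar s\rceil$ is $(s,k,24,2^{-t})$-accurate for every $Y$ and $t$.*

**Theorem 10** *For every $C\ge1$ there is $c=c(C)>0$ such that the following hold.*

1. *Let $X$ be any $(s,q,1,C)$-decodable design with $\|x_j\|\le1$ for all $j$. Then $X$ satisfies $\mathrm{SV}(s(q+1),1/C,0)$. If $sq\le p$, then $n\ge c\,sq\log(ep/(sq))$.*
2. *Let $1\le k\le c\min\{s,q\}$, $\bar s\le p$ and $n<cn_*$. With probability at least $1-9e^{-n/2}$, a Gaussian design is not $(s,q,k,C)$-decodable.*

These theorems are proved in Appendices C and D. Together with Theorem 3 they give Theorem 1. The first part of Theorem 10 also shows that, for accuracy in all directions, the design assumption of Theorem 6 is necessary up to a constant factor in its order.

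The endpoint $k=q$ of Theorem 9 gives a uniform guarantee for rank-aware recovery.

**Corollary 11** *Let $q\le s\le p$ and $n\ge C_0\big(s+\frac sq\log\frac{ep}s\big)$. With probability at least $1-2e^{-n/256}$ over a Gaussian design, the following holds for all $B_*$ that have between $q$ and $s$ nonzero rows, any $q$ of which are linearly independent.*

*Let $\delta>0$ be the smallest singular value among the $q\times q$ matrices formed from these rows. Run Algorithm 1 on $Y=XB_*$ with $m=2^{14}s$ up to a stage $t$ with $2^t>24\|Y\|/\delta$, and let $T$ be the support of $\eta$. Then least squares on the columns of $X$ that lie in $\operatorname{range}(X_T)+\operatorname{range}(Y)$ returns $B_*$ exactly.*

## 7. Conclusion

With $q$ tasks and worst-case noise, adapting to the noise in every direction takes as many samples as recovering an $sq$-sparse vector. For Gaussian designs, and in the range covered by Theorem 10, allowing fewer than $k$ exceptional dimensions lowers the cost to the order $n_*$ and no further. A reweighted least squares method attains these limits with a global linear rate.

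We have not optimized the constants or tested the method numerically. The lower bound for $k>1$ leaves out the range $c\min\{s,q\}<k\le\min\{s,q\}$, and we have not extended it to all column-normalized designs. It would also be interesting to obtain analogous results for low-rank matrix recovery by using matrix-valued weights.

## Appendix A. Proofs for Sections 2 and 4

Writing $K^{-1}=K^{-1}KK^{-1}$ gives
$$\Sigma=Q^TK^{-2}Q+\sum_j\eta_jg_jg_j^T+\varepsilon^2I. \tag{7}$$

**Proof of Lemma 2.** Put $\kappa=x_j^TK^{-1}x_j$. Since $K\succeq I+\eta_jx_jx_j^T$ and $\|x_j\|\le1$, we have $\kappa\le1/(1+\eta_j)$.

Suppose that $\eta_j$ changes by $\Delta$, and set $\alpha=\Delta/(1+\Delta\kappa)$. By the Sherman–Morrison formula, $\Sigma$ becomes $\Sigma-\alpha g_jg_j^T$. Therefore $\log\det\Sigma$ changes by
$$\log\big(1-\alpha g_j^T\Sigma^{-1}g_j\big)\le-\frac{\Delta}{1+\Delta\kappa}\cdot\frac{\pi_j}{1+\eta_j}.$$
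For a doubling, $\Delta=1+\eta_j$ and $1+\Delta\kappa\le2$, so this is at most $-\pi_j/2$. For a halving, $\Delta=-(1+\eta_j)/2$ and $1+\Delta\kappa\ge1/2$, so it is at most $\pi_j$. The penalty changes by $\mu\log2$ and $-\mu\log 2$, respectively. □

**Proof of Theorem 3.** *Number of updates.* By Lemma 2, each update lowers the objective by at least
$$\mu\min\{1-\log2,\ \log2-\tfrac12\}\ge\frac{3q_0}{4m}.$$
Decreasing $\varepsilon$ does not increase the objective. Its initial value is $q_0\log2$. Through stage $t$ it is at least $-2tq_0\log2$, because $\Sigma\succeq\varepsilon^2I$. Since $\log2<3/4$, there are at most $(2t+1)m$ updates.

*Sparsity.* Let $T$ be the support of $\eta$ at a moment when step 1 does not apply. For $j\in T$ we have $\eta_j\ge1$ and $\pi_j\ge\mu/2$, so
$$\eta_jg_j^T\Sigma^{-1}g_j\ge\pi_j/2\ge q_0/m.$$
By (7), the left-hand sides sum to less than $\operatorname{tr}(\Sigma^{-1}\Sigma)=q_0$. Hence $|T|<m$. The support can grow only at such moments, and then by one element.

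*Arithmetic.* Let $G$ be the matrix with rows $g_j^T$. We maintain $K^{-1}$, $G$, $\Sigma$, $\Sigma^{-1}$ and $G\Sigma^{-1}$. An update changes each of the first four by a matrix of rank at most one, and the last by a matrix of rank at most two. After computing $K^{-1}x_j$ and $X^TK^{-1}x_j$, we obtain these changes and all the scores in $O(np)$ operations, since $q_0\le n\le p$. The initialization, each change of $\varepsilon$ and each output cost $O(npq)$. □

We now fix a stage $t$ and the weights at which $B^t$ is output. At that moment
$$\pi_j\le2\mu\le8q/m\qquad\text{for all }j. \tag{8}$$
For $u\in\mathbb R^q$, write
$$y=Yu=Qa,\qquad r=K^{-1}y,\qquad z=X^Tr,\qquad b=B^tu,\qquad \nu^2=a^T\Sigma a.$$
Then $r=y-Xb$, $z_j=g_j^Ta$ and $b_j=\eta_jz_j$. By (7), $\|r\|\le\nu$ and $\varepsilon\|y\|\le\nu$. Also $\nu^2=\langle y,r\rangle+\varepsilon^2\|y\|^2$. Splitting $y=X\beta+(y-X\beta)$ gives, for every $\beta\in\mathbb R^p$,
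$$\nu^2\le\langle z,\beta\rangle+\nu\big(\|y-X\beta\|+\varepsilon\|y\|\big). \tag{9}$$

**Proof of Theorem 4.** By Cauchy–Schwarz and (8),
$$z_j^2\le(g_j^T\Sigma^{-1}g_j)\,\nu^2\le\lambda^2\nu^2.$$
Hence $\langle z,\beta\rangle\le\lambda\nu\|\beta\|_1$. Insert this in (9) and use $\|r\|\le\nu$. □

## Appendix B. Proofs for Section 5

**Proof of Theorem 6.** If $Y=0$, the claim follows directly from Definition 5, so assume $Y\neq0$. Let $S$ be the row support of $B_*$, and let $T$ be the support of $\eta$.

*Choice of the subspace.* Put
$$A=\sum_{j\in S}(1+\eta_j)g_jg_j^T.$$
By (8), the positive semidefinite matrix $\Sigma^{-1/2}A\Sigma^{-1/2}$ has trace $\sum_{j\in S}\pi_j\le8sq/m$. So at most $128sq/(\varphi^2m)$ of its eigenvalues exceed $\varphi^2/16$. Since $a=Q^TYu$ is linear in $u$, there is a subspace of $\mathbb R^q$ of at most this codimension on which
$$\sum_{j\in S}(1+\eta_j)z_j^2=a^TAa\le\frac{\varphi^2}{16}\nu^2. \tag{10}$$

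Put $\beta=B_*u$ and $e=Eu=y-X\beta$. The vector $b-\beta$ is linear in $u$ and is supported on $S\cup T$, which has at most $m+s$ elements. By Definition 5, there is a subspace of $\mathbb R^q$ of codimension at most $d$ on which
$$\varphi\|b-\beta\|\le\|X(b-\beta)\|=\|e-r\|\le\|e\|+\nu. \tag{11}$$
Let $U$ be the intersection of these two subspaces.

*The error bound.* For $u\in U$, we use $b_j=\eta_jz_j$, (10), (11) and $\varphi\le1$ to get
$$\langle z,\beta\rangle=\sum_{j\in S}\eta_jz_j^2+\sum_{j\in S}z_j(\beta_j-b_j)\le\frac{\nu^2}{16}+\frac{\varphi\nu}4\|b-\beta\|\le\frac{\nu^2}{16}+\frac\nu4\big(\|e\|+\nu\big).$$
Together with (9), this yields $\frac{11}{16}\nu\le\frac54\|e\|+\varepsilon\|y\|$. Therefore
$$\|r\|\le\nu\le2\big(\|e\|+\varepsilon\|y\|\big).$$
This is the first claim, and (11) then gives the second. □

**Proof of Corollary 7.** Let $v$ be $2s$-sparse. Apply Theorem 6 with sparsity $2s$ to $B_*=vu^T/\|u\|^2$. The codimension is less than one, so both conclusions hold at $u$, with $B_*u=v$ and $Eu=Yu-Xv$. This proves the second claim.

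For the first claim we use Maurey's sampling argument (Pisier, 1981). Let $\beta'$ be obtained from $\beta$ by setting its $s$ largest entries in magnitude to zero, so that $\|\beta'\|_1=\sigma_s(\beta)$. We may assume $\beta'\ne0$. Consider the random vector that equals $\sigma_s(\beta)\operatorname{sign}(\beta'_j)\mathbf e_j$ with probability $|\beta'_j|/\sigma_s(\beta)$, where $\mathbf e_j$ is a standard basis vector. Let $v$ be $\beta-\beta'$ plus the average of $s$ independent copies of it.

Then $v$ is $2s$-sparse and $\mathbb Ev=\beta$. Since $\|x_j\|\le1$,
$$\mathbb E\big[\|v-\beta\|^2+\|X(v-\beta)\|^2\big]\le2\sigma_s(\beta)^2/s.$$
Some realization therefore satisfies $\|v-\beta\|+\|X(v-\beta)\|\le2\sigma_s(\beta)/\sqrt s$. Apply the coefficient bound to this $v$ and use the triangle inequality. □

## Appendix C. Upper bounds for Gaussian designs

We use two standard facts about an $n\times l$ matrix $\Gamma$ with independent $N(0,1)$ entries. Let $h\ge0$.

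**(G1)** We have $\|\Gamma\|\le\sqrt n+\sqrt l+h$ with probability at least $1-e^{-h^2/2}$. For $l\le n$, the same is true of the bound $\sigma_{\min}(\Gamma)\ge\sqrt n-\sqrt l-h$ (Davidson and Szarek, 2001, Theorem II.13).

**(G2)** If a closed set contains $\Gamma$ with probability at least $1/2$, then $\Gamma$ is within Frobenius distance $h$ of that set with probability at least $1-e^{-h^2/2}$ (Gaussian isoperimetry; see Ledoux, 2001).

**Proof of Theorem 9.** Write $X=\Gamma/(2\sqrt n)$. Since $\bar s\ge k$, we have $n_*\ge\bar s+\log(ep/\bar s)\ge\log p$. For large enough $C_0$ it follows that
$$n\ge32m,\qquad nk\ge512\,m\log(ep/\bar s),\qquad n\ge4\log p.$$
Each column of $X$ has norm above one with probability at most $e^{-n/2}$. So all columns have norm at most one, except with probability $e^{-n/4}$.

Fix $J$ of size $l=\min\{2m,p\}\le n/16$. By (G1), $\sigma_{\min}(\Gamma_J)\ge\sqrt n/2$ with probability at least $1/2$. By (G2), except with probability $e^{-nk/128}$, we can write
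$$\Gamma_J=\Gamma'+\Gamma'',\qquad \sigma_{\min}(\Gamma')\ge\sqrt n/2,\qquad \|\Gamma''\|_F^2\le nk/64.$$
At most $k/4$ singular values of $\Gamma''$ exceed $\sqrt n/4$. On the orthogonal complement of the corresponding right singular vectors, $\|X_Jv\|\ge\|v\|/8$.

The number of sets $J$ is
$$\binom pl\le(p/\bar s)^l(1+\bar s/p)^p\le(ep/\bar s)^{2m}\le e^{nk/256}.$$
Smaller sets inherit the property by restriction. So $X$ satisfies $\mathrm{SV}(2m,1/8,k/4)$, except with probability $e^{-nk/256}$.

Since $s\le m$, Theorem 6 applies. It gives the constant $24$ and codimension at most
$$\frac k4+\frac{2^{13}sq}{m}\le\frac{3k}4<k.\qquad\square$$

**Proof of Corollary 11.** Apply Theorem 9 with $k=q$, so that $\bar s=s$. Let $S$ be the row support of $B_*$. A subspace of codimension less than $q$ contains a unit vector $u$. The rows of $B^t$ outside $T$ vanish, so
$$\|(B_*u)_{S\setminus T}\|\le\|(B^t-B_*)u\|\le24\cdot2^{-t}\|Y\|<\delta.$$
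By the definition of $\delta$, this forces $|S\setminus T|<q$. The rows of $B_*$ indexed by $S\setminus T$ are then linearly independent, and hence
$$\operatorname{range}(X_T)+\operatorname{range}(Y)=\operatorname{range}(X_{S\cup T}).$$
Almost surely, any set of at most $n$ columns of $X$ is linearly independent. Moreover $|S\cup T|\le2m<n$. So the columns lying in this space are exactly those indexed by $S\cup T$, and least squares on them returns $B_*$. □

## Appendix D. Proof of Theorem 10

The first lemma shows that a blind decoder forces $X$ to be stable on sums of many sparse blocks, although the decoder may choose different exceptional directions for each block.

**Lemma 12** *Let $X$ be $(s,q,k,C)$-decodable, and let $Lw\le q$. Let $H_1,\dots,H_L\in\mathbb R^{p\times w}$ be $s$-row-sparse, with disjoint row supports contained in $J$. Then $H=\sum_iH_i$ satisfies*
$$\|H\|_F\le C\|XH\|_F+\big(2+C\|X_J\|\big)\Big((k-1)\sum_i\|H_i\|^2\Big)^{1/2}.$$

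**Proof.** Take $Y=[XH_1,\dots,XH_L,0]$, padded with zero columns. Let $\hat B=[\hat B_1,\dots,\hat B_L,\ast]$ be $(s,k,C,\varepsilon)$-accurate for $Y$. Below, the constants in $O(\varepsilon)$ depend only on $Y$ and $C$.

First explain $Y$ by the matrix that has $H_i$ in block $i$ and zeros elsewhere. The noise then vanishes on the tasks of block $i$. So there is an orthogonal projection $P_i$ on $\mathbb R^w$, of rank at most $k-1$, with
$$\|(\hat B_i-H_i)(I-P_i)\|=O(\varepsilon).$$
Put $M=\sum_iH_iP_i$. For $a\in\mathbb R^w$, let $u(a)=((I-P_1)a,\dots,(I-P_L)a,0)$. Then
$$Yu(a)=X(H-M)a,\qquad \hat Bu(a)=(H-M)a+O(\varepsilon\|a\|).$$

Next explain $Y$ by $B_*=0$ and $E=Y$. Since $u(a)$ is linear in $a$, there is an orthogonal projection $P_0$ of rank at most $k-1$ such that $\|\hat Bu(a)\|\le C(1+\varepsilon)\|Yu(a)\|$ whenever $P_0a=0$. Summing squares over an orthonormal basis of $\ker P_0$ gives
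$$\|(H-M)(I-P_0)\|_F\le C\|X(H-M)\|_F+O(\varepsilon).$$
It follows that
$$\|H\|_F\le\|HP_0\|_F+\|M\|_F+C\|XH\|_F+C\|X_J\|\,\|M\|_F+O(\varepsilon).$$
The row supports are disjoint, so both $\|HP_0\|_F^2$ and $\|M\|_F^2$ are at most $(k-1)\sum_i\|H_i\|^2$. Insert these bounds and let $\varepsilon\to0$. □

The second lemma produces a large matrix $H$ for which $XH$ is small. Let $N\le p$, and fix disjoint sets $I_1,\dots,I_N\subset[p]$ of size $\gamma=\lfloor p/N\rfloor$. A *configuration* $\omega$ chooses, for each $l\le N$, an index $j_l\in I_l$ and a vector $\xi_l\in\{\pm1\}^w$. Put
$$H(\omega)=\sum_{l=1}^N\mathbf e_{j_l}\xi_l^T,\qquad J(\omega)=\{j_1,\dots,j_N\},\qquad \Lambda=6\log(2+96C).$$

**Lemma 13** *Suppose that $N(w+\log\gamma)>\Lambda nw$. Let $\Omega$ contain at least half of all configurations, and suppose that $\|XH(\omega)\|_F\le3\sqrt{Nw}$ on $\Omega$. Then there are $\omega,\omega'\in\Omega$ such that $H=H(\omega)-H(\omega')$ satisfies*
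$$\|H\|_F>\tfrac12\sqrt{Nw},\qquad C\|XH\|_F\le\tfrac14\sqrt{Nw}.$$

**Proof.** Put $h=w+\log\gamma$ and $\theta=h/w\ge1$. Fix $\omega$ and draw $\omega'$ uniformly from all configurations. Then $\|H(\omega)-H(\omega')\|_F^2$ is a sum of $N$ independent terms $Z_l$. The term $Z_l$ equals $2w$ if $j_l\ne j_l'$, and otherwise equals four times the Hamming distance between $\xi_l$ and $\xi'_l$.

Since $(1+e^{-4})/2\le e^{-2/3}$ and $h\ge1$,
$$\mathbb Ee^{-\theta Z_l}\le e^{-2h}+\frac1\gamma\Big(\frac{1+e^{-4}}2\Big)^w\le e^{-2h}+e^{-2h/3}\le e^{-5h/12}.$$
By Markov's inequality, the fraction of configurations within distance $\frac12\sqrt{Nw}$ of $\omega$ is at most
$$e^{Nh/4-5Nh/12}=e^{-Nh/6}.$$

The Frobenius ball of radius $3\sqrt{Nw}$ in $\mathbb R^{n\times w}$ can be covered by at most $(1+48C)^{nw}$ balls of radius $\sqrt{Nw}/(8C)$. For one of these balls, the configurations $\omega\in\Omega$ with $XH(\omega)$ in that ball form a fraction at least
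$$\tfrac12(1+48C)^{-nw}\ge e^{-\Lambda nw/6}>e^{-Nh/6}$$
of all configurations. Two of them are therefore at distance greater than $\frac12\sqrt{Nw}$, and this pair has both required properties. □

We also note that the random signs give $\mathbb E_\omega\|XH(\omega)\|_F^2=w\sum_l\mathbb E_\omega\|x_{j_l}\|^2$. If the average of $\|x_j\|^2$ over $I_1\cup\dots\cup I_N$ is at most one, then Markov's inequality gives
$$\|XH(\omega)\|_F\le3\sqrt{Nw}\quad\text{for at least }8/9\text{ of the configurations}. \tag{12}$$

**Proof of part 1.** Write an $s(q+1)$-sparse vector as $v=v_0+\dots+v_q$ with $s$-sparse summands. Let $\hat B$ be $(s,1,C,\varepsilon)$-accurate for $Y=[Xv_1,\dots,Xv_q]$. The explanation $B_*=v_i\mathbf e_i^T$ has no noise in task $i$, so $\hat B\mathbf e_i=v_i+O(\varepsilon)$.

Now take $B_*=-v_0\mathbf e_1^T$ and $u=(1,\dots,1)^T$. Then $Eu=Xv$ and $(\hat B-B_*)u=v+O(\varepsilon)$. Letting $\varepsilon\to0$ gives $\|v\|\le C\|Xv\|$, which is the first assertion.

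For the second, take $w=1$ and $N=\lceil sq/2\rceil$, so that $2N\le s(q+1)$. If $N(1+\log\gamma)>\Lambda n$, then (12) and Lemma 13 give a $2N$-sparse vector that violates the inequality just proved. Hence
$$n\ge\frac{N(1+\log\lfloor p/N\rfloor)}\Lambda\ge\frac{sq}{4\Lambda}\log\frac{ep}{sq}.\qquad\square$$

**Proof of part 2.** *Constants.* There is an absolute constant $C_1\ge1$ such that a uniformly random $s'\times w$ sign matrix with $w\le s'$ has expected squared operator norm at most $C_1s'$ (Vershynin, 2018, Theorem 4.4.5). Put
$$A_0=1+\tfrac12\sqrt{\Lambda+1},\qquad R=\big\lceil512\,C_1(2+2CA_0)^2\big\rceil,\qquad w=Rk,\qquad s'=\lfloor s/2\rfloor.$$
Choose $c\le1/(18R^2\Lambda)$. The assumption $k\le c\min\{s,q\}$ then implies $w\le\min\{s',q\}$ and $k\le s/4$.

*Very small $n$.* Suppose that $s\ge n+2k-1$. Then there is an $s$-row-sparse $H\in\mathbb R^{p\times q}$ of rank $2k-1$ with $XH=0$. Both $H$ and $0$ explain $Y=0$ without noise. Decodability would force $H$ to vanish on a subspace of codimension at most $2k-2$, which is impossible. We may therefore assume $s<n+2k-1$, which gives $s'\le n$.

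*Choice of $N$.* Start with $L=\lfloor q/w\rfloor$ and $N=Ls'$, so that $\bar s/(6R)\le N\le\bar s\le p$. For $x\ge1$ we have
$$1+k^{-1}\log(ex)\le3\big(1+k^{-1}\log\lfloor x\rfloor\big).$$
Consequently
$$N\Big(1+\frac{\log\gamma}w\Big)\ge\frac{n_*}{18R^2}>\Lambda n.$$
If $N>(\Lambda+1)n$, decrease $L$ until $\Lambda n<N\le(\Lambda+1)n$, which is possible because $s'\le n$. In either case we obtain
$$N=Ls',\qquad Lw\le q,\qquad N\le(\Lambda+1)n,\qquad N(w+\log\gamma)>\Lambda nw.$$
These choices do not depend on $X$.

*A good event for the design.* Except with probability $e^{-n/2}$, the average of $\|x_j\|^2$ over $I_1\cup\dots\cup I_N$ is at most one, so that (12) holds. For each fixed $\omega$, (G1) gives $\|X_{J(\omega)}\|\le A_0$, except with probability $e^{-n/2}$. By Markov's inequality, except with probability $8e^{-n/2}$, this bound holds for at least $7/8$ of the configurations. Fix a design with both properties. Such designs have probability at least $1-9e^{-n/2}$.

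*The contradiction.* Split $\{1,\dots,N\}$ into $L$ blocks of size $s'$, and write $H(\omega)=\sum_iH_i(\omega)$ accordingly. The nonzero rows of $H_i(\omega)$ form an $s'\times w$ sign matrix. So at least $7/8$ of the configurations satisfy
$$\sum_i\|H_i(\omega)\|^2\le8C_1N.$$
Let $\Omega$ be the set of configurations that satisfy this bound, the bound in (12) and $\|X_{J(\omega)}\|\le A_0$. It contains more than half of all configurations.

Take $\omega,\omega'$ from Lemma 13. Put $H_i=H_i(\omega)-H_i(\omega')$ and $J=J(\omega)\cup J(\omega')$. The matrices $H_i$ have disjoint row supports of size at most $2s'\le s$, and
$$\sum_i\|H_i\|^2\le32C_1N,\qquad \|X_J\|\le2A_0.$$
If $X$ were $(s,q,k,C)$-decodable, Lemma 12 would give
$$\tfrac12\sqrt{Nw}<\tfrac14\sqrt{Nw}+(2+2CA_0)\sqrt{32C_1Nk}.$$
This says that $w<512\,C_1(2+2CA_0)^2k\le Rk$, which contradicts $w=Rk$. □
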